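\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Fixed-time stabilization of the KdV-Burgers-Huxley equation]{Generalized Korteweg-de Vries-Burgers-Huxley equation with two boundary controls: Well-posedness and global fixed-time stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Korteweg-de Vries-Burgers-Huxley equation; boundary control; weighted monotonicity; fixed-time stabilization}
\subjclass[2020]{93D15, 93B05, 35Q53}

\begin{abstract}
We study the equation
$$u_t=\nu u_{xx}-\mu u_{xxx}-\alpha u^{\delta}u_x+\beta u(1-u^{\delta})(u^{\delta}-\gamma),\quad x\in(0,1),\ t>0,$$
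with $\mu,\beta>0$, $\delta\ge1$ and arbitrary real $\nu,\alpha,\gamma$. We impose $u(0,t)=0$ and control $u_x(1,t)$ and $u_{xx}(1,t)$. Each control is the sum of a nonlinear function of $u(1,t)$, subject to a monotonicity condition, and an additional input. The problem is shown to be globally well-posed for $L^2$ initial data and $H^1$ inputs. For every $T>0$ we then construct a time-dependent feedback, which samples the full state at prescribed times, such that the origin is stable and every solution vanishes from time $T$ on. Earlier results give exponential decay, and only for sufficiently large $\nu$. The proof sends fast dispersive waves through the interval, and the reaction term converts them into damping.
\end{abstract}

\maketitle

\section{Introduction}
A bistable reaction term feeds energy into the interior of the domain, while a boundary feedback removes energy at one point only. For this reason the known global stabilization results for the generalized Korteweg-de Vries-Burgers-Huxley (KdVBH) equation require the dissipation to dominate the reaction. We show that a time-dependent feedback can exploit the dispersion to remove this requirement.

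\subsection{The model}
Adding a reaction term of Huxley type to the generalized Korteweg-de Vries-Burgers (KdVB) equation gives
\begin{equation}\label{eq}
u_t=\nu u_{xx}-\mu u_{xxx}-\alpha u^{\delta}u_x+\beta u(1-u^{\delta})(u^{\delta}-\gamma),\quad x\in(0,1),\ t>0,
\end{equation}
which we supplement with
\begin{equation}\label{ic}
u(\cdot,0)=u_0\in L^2(0,1).
\end{equation}
Throughout, $\mu,\beta>0$, $\delta\in[1,\infty)$ and $\nu,\alpha,\gamma\in\R$. This includes the physical range $\nu,\alpha>0$, $\gamma\in(0,1)$. For integer $\delta$, $s^\delta$ is the usual power. Otherwise it denotes either $|s|^\delta$ or $|s|^{\delta-1}s$, and the results hold for both choices.

\subsection{The boundary control}
Global boundary stabilization of the KdVB equation by nonlinear feedback goes back to Liu and Krsti\'c \cite{LK} and Balogh and Krsti\'c \cite{BK}. The work closest to ours is that of Mohan and Singh \cite{MS}, who extended this approach to \eqref{eq}. For $\delta\in\{1,2\}$ they obtain well-posedness for compatible $H^3$ data, and exponential stability in $L^2$ when
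\begin{equation}\label{old}
\nu>\tfrac{\beta}{4}(1-\gamma)^2 .
\end{equation}
For general $\delta$ they obtain well-posedness and exponential decay in $L^2$, $H^1$ and $L^\infty$ with a linear feedback, under a stronger lower bound on $\nu$ which also involves $\alpha$. Well-posedness for $\delta\notin\{1,2\}$ and small $\nu$ is left open in \cite[Remark 1.1]{MS}.

For $\mu=0$, boundary stabilization under a condition similar to \eqref{old} is studied in \cite{SM}, and equations with memory are treated in \cite{ABM,BAM}. Also for $\mu=0$, Patel, Bapu and Biswas \cite{PBB} show that the superlinear absorption bounds the solution away from an interior control region, whatever the control. For the KdV equation without reaction, small-time local stabilization was proved by Xiang \cite{Xi}, and small-time global controllability with an additional interior control by Chapouly \cite{Ch}. Coron and Xiang \cite{CX} stabilize the viscous Burgers equation globally in small time with three scalar controls, one of which acts in the interior.

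We keep the actuators of \cite{MS} and impose
\begin{equation}\label{bc}
\left\{\begin{aligned}
u(0,t)&=0,\\
u_x(1,t)&=-g_1(u(1,t))+h_1(t),\\
u_{xx}(1,t)&=g_2(u(1,t))+h_2(t).
\end{aligned}\right.
\end{equation}
We call $h=(h_1,h_2)$ the \emph{input}. Our standing assumption is that, for some $\kappa>\frac12$ and $C_0\ge0$,
\begin{equation}\label{G}
g_1,g_2\in C^1(\R),\quad g_1(0)=g_2(0)=0,\quad g_2'(s)\ge\kappa\, g_1'(s)^2+\frac{|\alpha|}{\mu}|s|^\delta-C_0\quad(s\in\R).
\end{equation}

\begin{remark}
The pair $g_1=0$, $g_2(s)=\frac{|\alpha|}{\mu(\delta+1)}|s|^\delta s$ satisfies \eqref{G} for all values of the parameters. For $\nu,\alpha,\eta>0$ and every $\delta\ge1$, so does the pair
\begin{equation}\label{law}
g_1(s)=\frac1\nu\Big(\eta+\frac{\alpha^2|s|^{2\delta}}{\eta(\delta+2)^2}\Big)s,\qquad
g_2(s)=\frac{\delta}{\nu^2}\Big(\eta+\frac{\alpha^2|s|^{2\delta}}{\eta(\delta+2)^2}\Big)^2s,
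\end{equation}
which is used in \cite{MS} for $\delta=1$. Indeed, $g_2'$ grows like $|s|^{4\delta}$, and $g_2'/(g_1')^2\to\frac{\delta(4\delta+1)}{(2\delta+1)^2}\ge\frac59$ as $|s|\to\infty$. The law used in \cite{MS} for $\delta=2$ is admissible as well, the corresponding limit being $\frac{10}9$.
\end{remark}

\subsection{Difficulties, approaches and novelties}
Under \eqref{G}, the problem is globally well-posed for every $\delta\ge1$ and every $\nu$ (Theorem \ref{wp}). Our main result, Theorem \ref{main}, gives for each $T>0$ a sampled-data feedback for $h$ such that
$$\sup_{t\ge0}\|u(t)\|_{L^2}\le C\|u_0\|_{L^2}\quad\text{and}\quad u(t)=0\ \text{ for } t\ge T,\qquad\text{for all }u_0\in L^2(0,1).$$
Thus the lower bounds on $\nu$ in \cite{MS} disappear, and exponential decay is replaced by extinction at a prescribed time. In exchange, the feedback depends on time, is discontinuous in the state, and measures the whole state rather than $u(1,t)$ alone. For the static law \eqref{law} with $h=0$ we prove less, namely exponential stability for all $\delta\ge1$ when $\nu>\beta(1-\gamma)^2/\pi^2$ (Theorem \ref{static}).

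The first difficulty is that diffusion and absorption control the convective term only when $\alpha^2$ is small compared with $\beta\nu$. With Kato's weight $e^{Kx}$ \cite{Ka}, the dispersion adds $\frac32\mu K$ to the dissipation coefficient. For large $K$ the full operator is therefore monotone up to a shift, and no cutoff is needed.

The main difficulty is to act on large states far from $x=1$. A wave of frequency $k$ crosses the interval in a time of order $k^{-2}$, before the absorption can destroy it. Averaging the reaction term over such a wave produces an arbitrarily strong damping of the remaining part of the solution. This is in the spirit of vibrational control \cite{Me} and of the return method \cite{Co}. For $\delta>1$ the damping drives the state to zero. For $\delta=1$ it drives the state to a constant, which is in general nonzero. We remove this constant by a cubic interaction of many waves, described by an expansion of weakly nonlinear geometric optics (see \cite{Ra} for the method, and \cite{NLS} for WKB trajectories in the control of Schr\"odinger equations).

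These waves do not satisfy the condition at $x=0$. We compare them with the solution in a norm whose weight vanishes there, and then show that errors concentrated near $x=0$ disappear. The latter property is analogous to the removability of initial singularities in \cite{BF}. Finally, small states are brought exactly to zero by the flatness method \cite{MRRR} and a time iteration of the kind used in \cite{LTT,Ma}. The division into a global approximate stage and a local exact stage follows \cite{CX}.

\subsection{Organization of the paper}
Section \ref{sec2} contains the weighted monotonicity estimate and the well-posedness theory. The stabilization results are proved in Section \ref{sec3}. Two elementary inequalities are collected in the appendix.

\section{Well-posedness}\label{sec2}
We write $\|\cdot\|$ for the norm of $L^2=L^2(0,1)$ and $\|\cdot\|_\infty$ for the supremum norm. Unless stated otherwise, $c,C>0$ depend only on the coefficients and on $g_1,g_2$. Put
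$$F(s)=\frac{s\,s^\delta}{\delta+1},\qquad R(s)=\beta s(1-s^\delta)(s^\delta-\gamma)=-\beta|s|^{2\delta}s+\beta(1+\gamma)(\delta+1)F(s)-\beta\gamma s,$$
and, for $v\in H^3(0,1)$,
$$\A(v)=\mu v_{xxx}-\nu v_{xx}+\alpha F(v)_x-R(v),\qquad \B(v)=\big(v_x(1)+g_1(v(1)),\,v_{xx}(1)-g_2(v(1))\big).$$
For $p\in\R^2$ let $D_p=\{v\in H^3:v(0)=0,\ \B(v)=p\}$. A \emph{strong solution} of \eqref{eq}, \eqref{ic}, \eqref{bc} is a function $u\in C([0,\infty);L^2)$, locally Lipschitz from $(0,\infty)$ to $L^2$, such that
\begin{equation}\label{abs}
u(t)\in D_{h(t)}\ \text{ and }\ u_t+\A(u)=0\ \text{ for a.e. }t>0,\qquad u(0)=u_0 .
\end{equation}
We also write $\A=L+\mathscr N$, where $L=L_0+\beta\gamma$ and $L_0=\mu\partial_x^3-\nu\partial_x^2$.

\subsection{Weighted monotonicity}
Fix $K=1+(2|\nu|+\alpha^2/\beta)/\mu$. We use two kinds of weights $\varphi$, each with a companion function $Q$:
\begin{enumerate}
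\item[(I)] $\varphi=e^{Kx}$ or $\varphi=x^2e^{Kx}$, with $Q=1$;
\item[(II)] $\varphi=x^6e^{Kx}$ or $\varphi=x^6(x+\ell)^{-4}e^{Kx}$, $0<\ell\le1$, with $Q=x^{-3}\varphi$.
\end{enumerate}
Uniformly in $\ell$, each $\varphi$ is bounded above and below by positive constants on $[\frac12,1]$, and
\begin{equation}\label{weights}
\varphi'\ge K\varphi,\qquad \varphi+(\varphi')^2/\varphi+|\varphi''|+|\varphi'''|\le CQ .
\end{equation}

\begin{lemma}\label{mono}
Let $u,v\in H^3$ and $w=u-v$. For weights of type \textup{(I)}, assume that $w(0)=0$. Then, with constants independent of $u,v,\ell$,
\begin{equation}\label{key}
\int_0^1\varphi\,(\A(u)-\A(v))w\ge c\int_0^1\big(\varphi'w_x^2+\varphi|w|^{2\delta+2}\big)-C\int_0^1Qw^2-C|\B(u)-\B(v)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $a=\int_0^1(v+rw)^\delta dr$ and $b=\int_0^1|v+rw|^{2\delta}dr$. Then $F(u)-F(v)=aw$, $a^2\le b$, $b\ge c|w|^{2\delta}$, and
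$$(R(u)-R(v))w=\beta\big[-(2\delta+1)b+(1+\gamma)(\delta+1)a-\gamma\big]w^2\le(C-2\beta b)w^2 .$$
After integration by parts, minus the left side of \eqref{key} equals
\begin{align*}
&-\int_0^1\big(\nu\varphi+\tfrac32\mu\varphi'\big)w_x^2+\frac12\int_0^1(\nu\varphi''+\mu\varphi''')w^2+\alpha\int_0^1(\varphi w_x+\varphi'w)aw\\
&\qquad+\int_0^1\varphi(R(u)-R(v))w+\Gamma(1)-\Gamma(0),
\end{align*}
where
$$\Gamma=\varphi\big(\tfrac\mu2w_x^2-\mu ww_{xx}-\alpha aw^2\big)+(\mu\varphi'+\nu\varphi)ww_x-\tfrac12(\mu\varphi''+\nu\varphi')w^2 .$$
Young's inequality gives
$$|\alpha(\varphi w_x+\varphi'w)aw|\le\beta\varphi bw^2+\frac{\alpha^2}{2\beta}\Big(\varphi w_x^2+\frac{(\varphi')^2}{\varphi}w^2\Big),$$
and $(|\nu|+\frac{\alpha^2}{2\beta})\varphi\le\frac\mu2\varphi'$ by the choice of $K$. Hence the four integrals add up to at most $\int_0^1(-\mu\varphi'w_x^2-\beta\varphi bw^2+CQw^2)$.

We have $\Gamma(0)\ge0$, because either $w(0)=0$ or $\varphi(0)=\varphi'(0)=\varphi''(0)=0$. Let $(p_1,p_2)=\B(u)-\B(v)$ and $d_j=\int_0^1g_j'(v(1)+rw(1))dr$. At $x=1$ we have $w_x=p_1-d_1w$ and $w_{xx}=p_2+d_2w$. Moreover $\mu d_2\ge\mu\kappa d_1^2+|\alpha a(1)|-\mu C_0$, by \eqref{G} and Jensen's inequality. So $\Gamma(1)$ is bounded by $-\mu(\kappa-\frac12)\varphi(1)d_1^2w(1)^2$ plus terms that are at most linear in $d_1w(1)$. By Young's inequality,
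$$\Gamma(1)\le C\big(p_1^2+p_2^2+w(1)^2\big).$$
We conclude with $w(1)^2\le\e\int_{1/2}^1w_x^2+C_\e\int_{1/2}^1w^2$ for small $\e$.
\end{proof}

\begin{remark}\label{homot}
For $\sigma\in[0,1]$, let $\A_\sigma=L+\sigma\mathscr N$, and define $\B_\sigma$ with $\sigma g_j$ in place of $g_j$. Since $\sigma^2\le\sigma$, the same proof gives \eqref{key} for $(\A_\sigma,\B_\sigma)$, uniformly in $\sigma$, if the term $|w|^{2\delta+2}$ is omitted. Consequently, if $v\in H^3$ and $v(0)=0$, then
\begin{equation}\label{ell}
M:=\|v\|+\|\A_\sigma(v)\|+|\B_\sigma(v)|\le M_0\quad\Longrightarrow\quad\|v\|_{H^3}\le C(M_0)M .
\end{equation}
Indeed, \eqref{key} for the pair $(v,0)$ and $\varphi=e^{Kx}$ gives $\|v\|_{H^1}\le CM$. Then $\|\mu v_{xxx}-\nu v_{xx}\|$ and $|v_{xx}(1)|$ are at most $C(M_0)M$, and we solve a first order equation for $v_{xx}$.
\end{remark}

\subsection{Existence and uniqueness}
Let $H$ be the space $L^2$ with the scalar product $(v,w)_H=\int_0^1e^{Kx}vw$ and norm $|\cdot|_H$. We use the following classical fact \cite[Proposition 2.2 and Theorem 3.17]{Br}. If $A+\omega I$ is monotone in $H$ and $A+(\omega+1)I$ is onto, then $A+\omega I$ is maximal monotone, and for $u_0\in D(A)$ the problem $u'+Au=0$, $u(0)=u_0$, has a unique locally Lipschitz solution on $[0,\infty)$.

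\begin{theorem}\label{wp}
Assume \eqref{G}. For every $u_0\in L^2$ and $h\in H^1_{\rm loc}([0,\infty);\R^2)$, problem \eqref{abs} has a unique strong solution, and $u(t)\in D_{h(t)}$ for all $t>0$. Any two solutions $u,\tilde u$, with inputs $h,\tilde h$, satisfy
\begin{equation}\label{lip}
\sup_{t\le T}\|u-\tilde u\|^2+\int_0^T\Big(\|u_x-\tilde u_x\|^2+\|u-\tilde u\|_{L^{2\delta+2}}^{2\delta+2}\Big)dt\le C_T\Big(\|u_0-\tilde u_0\|^2+\|h-\tilde h\|_{L^2(0,T)}^2\Big).
\end{equation}
With $m=\|u_0\|+\|h\|_{H^1(0,2)}$, we have
\begin{equation}\label{smooth}
\|\A(u(t))\|\le Ct^{-2}(m+m^2),\qquad0<t\le1 .
\end{equation}
Finally, if $h$ is bounded and $t'>0$, then, independently of $u_0$,
\begin{equation}\label{univ}
\sup_{t\ge t'}\|u(t)\|\le C(t',\|h\|_\infty).
\end{equation}
\end{theorem}

\begin{proof}
In this proof Lemma \ref{mono} is used with $\varphi=e^{Kx}$. It shows that the difference $w$ of two strong solutions satisfies, for $s\le t$,
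\begin{equation}\label{diff}
|w(t)|_H^2+c\int_s^t\big(\|w_x\|^2+\|w\|_{L^{2\delta+2}}^{2\delta+2}\big)\le|w(s)|_H^2+C\int_s^t\big(|w|_H^2+|h-\tilde h|^2\big).
\end{equation}
Gronwall's inequality gives \eqref{lip} and uniqueness. Comparison with the zero solution gives $\frac{d}{dt}|u|_H^2\le C(|u|_H^2+|h|^2)-c|u|_H^{2\delta+2}$, which implies \eqref{univ}.

\smallskip\noindent\textbf{Step 1:} \emph{Constant inputs.}
There is $\omega>0$ such that $\A+\omega I$ is monotone on each $D_p$. We take $\omega$ large enough to serve for all $\sigma$ in Remark \ref{homot}. Given $f\in L^2$ and $v\in H^2$, let $y=\mathcal S(v)$ solve
$$(\omega+1)y+Ly=f-\mathscr N(v),\quad y(0)=0,\quad y_x(1)=p_1-g_1(v(1)),\quad y_{xx}(1)=p_2+g_2(v(1)).$$
This is a linear third order differential equation with three boundary conditions. It has at most one solution by the case $\sigma=0$ of Remark \ref{homot}, hence exactly one. The map $\mathcal S:H^2\to H^2$ is continuous and compact. If $v=\sigma\mathcal S(v)$ with $\sigma\in[0,1]$, then $(\omega+1)v+\A_\sigma(v)=\sigma f$ and $\B_\sigma(v)=\sigma p$. Remark \ref{homot} bounds $\|v\|$, and then $\|v\|_{H^3}$, uniformly in $\sigma$. By Schaefer's theorem $\mathcal S$ has a fixed point. Thus $\A+\omega I$ is maximal monotone with domain $D_p$. This domain is dense, since $D_p+C_c^\infty(0,1)\subset D_p$.

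\smallskip\noindent\textbf{Step 2:} \emph{Limit solutions.}
Step 1 solves \eqref{abs} for constant $h$ and $u_0\in D_h$. By Lemma \ref{mono}, for every $v\in H^3$ with $v(0)=0$ these solutions satisfy
\begin{equation}\label{integral}
|u(t)-v|_H^2-|u(s)-v|_H^2\le\int_s^t\Big(2\omega|u-v|_H^2-2(\A(v),u-v)_H+C|h-\B(v)|^2\Big).
\end{equation}
Using \eqref{diff}, we extend the solution map to $u_0\in L^2$ by density, to step functions $h$ by concatenation, and to $h\in L^2_{\rm loc}$ by density. The limits are taken in the norms on the left of \eqref{lip}. Hence the limit solutions satisfy \eqref{lip}, \eqref{diff} and \eqref{integral}, vanish at $x=0$, and solve \eqref{eq} in the sense of distributions. A time translate of a limit solution is again a limit solution.

\smallskip\noindent\textbf{Step 3:} \emph{Smoothing.}
Let $h\in H^1_{\rm loc}$, $0<s\le1$, $w(t)=u(t+s)-u(t)$ and $M=m+m^2$. Since $|F(r)|+|R(r)|\le C(|r|+|r|^{2\delta+2})$, the equation gives $\|u_t\|_{H^{-2}}\le C(\|u_x\|+\|u\|_{L^{2\delta+2}}^{2\delta+2})$. By \eqref{lip} it follows that $\int_0^1\|w\|_{H^{-2}}dt\le CMs$, and that
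$$\|w(t_2)\|+\|w_x\|_{L^2(t_1,t_2;L^2)}\le C(\|w(t_1)\|+Ms),\qquad0\le t_1\le t_2\le1 .$$
Average over $t_1\in(t/2,t)$ with $t_2=t$, and apply Lemma \ref{A1}. For $0<\e\le1$ we get
$$\|w(t)\|\le\frac Ct\int_{t/2}^t\|w\|+CMs\le C\e t^{-1/2}\big(\|w(t/2)\|+Ms\big)+C\e^{-2}t^{-1}Ms .$$
Taking $\e$ to be a small multiple of $t^{1/2}$ yields $t^2\|w(t)\|\le\frac12(t/2)^2\|w(t/2)\|+CMs$. The supremum of $t^2\|w(t)\|$ over $(0,1]$ is finite, so it is at most $2CMs$. Therefore $\|u_t\|\le CMt^{-2}$ on $(0,1)$. By translation, $u$ is locally Lipschitz on $(0,\infty)$.

\smallskip\noindent\textbf{Step 4:} \emph{Limit solutions are strong.}
At a time $t$ of differentiability, \eqref{integral} gives
$$\big(-u_t+\omega u-\A(v)-\omega v,\ u-v\big)_H\ge0\quad\text{for all }v\in D_{h(t)} .$$
By maximality, $u(t)\in D_{h(t)}$ and $\A(u(t))=-u_t(t)$. This proves \eqref{abs}, and \eqref{smooth} for a.e.\ $t$. By \eqref{ell}, $u$ is locally essentially bounded in $H^3$ on $(0,\infty)$. Weak compactness in $H^3$ and the compact embedding $H^3\subset C^2([0,1])$ extend \eqref{smooth} and the boundary conditions to every $t>0$.
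\end{proof}

\begin{remark}\label{linear}
The same proof applies to $(\A_0,\B_0)$, with the nonlinear terms absent. Thus $-L$, with domain $D(L)=\{v\in H^3:v(0)=v_x(1)=v_{xx}(1)=0\}$, generates a strongly continuous linear semigroup $S(t)$ on $L^2$. The graph norm of $L$ is equivalent to the $H^3$ norm, and
$$\|LS(t)f\|\le Ct^{-2}\|f\|\quad(0<t\le1),\qquad\int_0^1\|S(t)f\|_{H^1}^2dt\le C\|f\|^2 .$$
\end{remark}

\section{Stabilization}\label{sec3}
A \emph{sampled-data feedback with horizon $T$} consists of an increasing sequence of sampling times, starting at $0$ and tending to $T$, and of rules that determine $h$ between two consecutive sampling times from the state at the earlier one. For $t\ge T$ we set $h=0$.

\begin{theorem}\label{main}
Let $\mu,\beta>0$, $\delta\ge1$ and $\nu,\alpha,\gamma\in\R$, and assume \eqref{G}. For every $T>0$ there is a sampled-data feedback with horizon $T$ such that, for every $u_0\in L^2$, the closed-loop system \eqref{eq}, \eqref{ic}, \eqref{bc} has a unique strong solution, and
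$$u(t)=0\quad\text{for all }t\ge T .$$
Moreover, for every $t'>0$,
\begin{equation}\label{bounds}
\sup_{t\ge0}\|u(t)\|\le C_T\|u_0\|,\qquad\|h\|_{H^1(0,\infty)}+\sup_{t\ge t'}\|u(t)\|_{H^3}\le C_{T,t'}\min\{1,\|u_0\|\}.
\end{equation}
\end{theorem}

In particular, solutions decay at every exponential rate in $L^2$, and for $t\ge t'$ also in $H^3$ and uniformly in $x$. The proof is given in Section \ref{local}, after the necessary lemmas.

\subsection{Damping by fast waves}
We measure errors in the norm $\|w\|_*^2=\int_0^1x^6e^{Kx}w^2$. Since $|w|^{2\delta+2}\ge w^4-w^2$, for given $c,C>0$ there is $C'$ such that every weight of type (II) satisfies
\begin{equation}\label{absorb}
CQw^2-c\varphi|w|^{2\delta+2}\le C'x^{-6}\varphi\qquad(w\in\R).
\end{equation}
In the next lemma, $U$ need not satisfy any condition at $x=0$.

\begin{lemma}\label{track}
Let $U$ be smooth on $[0,1]\times[0,\tau]$ and satisfy $U_t+\A(U)=f_0+\partial_xf_1$, where $f_0,f_1,\partial_xf_1$ are continuous and $|f_1|\le1$. Choose $h\in C_c^\infty((0,\tau);\R^2)$ with $\|h-\B(U)\|_{L^2(0,\tau)}^2\le\tau$. Then every solution with input $h$ satisfies
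$$\|u(\tau)-U(\tau)\|_*\le\|u_0-U(0)\|_*+C\big(\tau^{1/2}+\tau\|f_0\|_\infty\big),$$
where $C$ is independent of $U$, $\tau$ and $u_0$.
\end{lemma}

\begin{proof}
Let $w=u-U$ and $\varphi=x^6e^{Kx}$. By \eqref{weights} and the trace inequality used in Lemma \ref{mono},
$$\Big|\int_0^1\varphi w\,\partial_xf_1\Big|\le\varphi(1)|w(1)|+\int_0^1(\varphi|w_x|+\varphi'|w|)\le\e\int_0^1\varphi'w_x^2+C_\e\Big(1+\int_0^1Qw^2\Big).$$
Hence \eqref{key} and \eqref{absorb} give
$$\frac d{dt}\|w\|_*^2\le C\big(1+|h-\B(U)|^2+\|f_0\|_\infty\|w\|_*\big).$$
So $Y=\sup_{t\le\tau}\|w\|_*$ satisfies $Y^2\le\|w(0)\|_*^2+C\tau+C\tau\|f_0\|_\infty Y$, and the claim follows.
\end{proof}

For $\sigma>0$ define
$$q=\frac\nu{3\mu},\qquad c_*=\begin{cases}\dfrac{1+\gamma}3-\dfrac{\alpha q}{3\beta},&\delta=1,\\[2mm]0,&\delta>1,\end{cases}\qquad\Phi_\sigma(z)=c_*+\exp\big(-\sigma e^{2\delta qx}\big)(z-c_*).$$
The contraction $\Phi_\sigma$ can be approximately realized from the boundary in an arbitrarily short time.

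\begin{lemma}\label{pulse}
Let $\sigma,\e>0$, and let $\mathcal K\subset L^2$ be relatively compact. There are $\tau\in(0,\e)$ and $h\in C_c^\infty((0,\tau);\R^2)$ such that
$$\|u(\tau)-\Phi_\sigma(z)\|_*\le\|u_0-z\|_*+\e\qquad\text{for all }u_0\in L^2,\ z\in\mathcal K .$$
\end{lemma}

\begin{proof}
The map $\Phi_\sigma$ is nonexpansive for $\|\cdot\|_*$. Passing to an $\e/4$-net and halving $\e$, we may assume that $\mathcal K$ is a finite subset of $C_c^\infty(0,1)$. All choices below are made simultaneously for all $z\in\mathcal K$. We write $\langle\cdot\rangle$ for the mean over $\theta\in[0,2\pi]$.

\smallskip\noindent\textbf{Step 1:} \emph{The averaged equation.}
Let $\chi$ be the positive multiple of $\exp(-1/(r(1-r)))$ for which $\beta(2\delta+1)\langle|\cos\theta|^{2\delta}\rangle\int_0^1\chi(r)^{2\delta}dr=\sigma$. Put
$$M=\tau^{-1/(2\delta)},\qquad A(t)=M\chi(t/\tau),\qquad V(x,t,\theta)=A(t)e^{qx}\cos\theta,$$
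and let $Z(x,t)$ solve
$$Z_t=-\beta(2\delta+1)\langle|V|^{2\delta}\rangle(Z-c_*),\qquad Z(\cdot,0)=z .$$
Then $Z(\cdot,\tau)=\Phi_\sigma(z)$, and $Z$ and its $x$-derivatives are bounded uniformly in $\tau$. Set
$$f_0=Z_t+L_0Z+\alpha\partial_x\langle F(Z+V)\rangle-\langle R(Z+V)\rangle .$$
If $\delta>1$, then $\partial_x\langle F(Z+V)\rangle=O(M^{\delta+1})$. Since $\langle|V|^{2\delta}V\rangle=0$, Taylor's formula also gives
$$\langle R(Z+V)\rangle=-\beta(2\delta+1)\langle|V|^{2\delta}\rangle Z+O(M^{2\delta-1}+M^{\delta+1}).$$
Thus $f_0=o(M^{2\delta})$. If $\delta=1$, then $\partial_x\langle F(Z+V)\rangle=ZZ_x+q\langle V^2\rangle$ and $\langle R(Z+V)\rangle=R(Z)+\beta(1+\gamma-3Z)\langle V^2\rangle$. Thus
$$f_0=\big(3\beta c_*+\alpha q-\beta(1+\gamma)\big)\langle V^2\rangle+O(1)=O(1).$$
In both cases $\tau\|f_0\|_\infty\to0$ as $\tau\to0$. Fix $\tau<\e$ so that the error term in Lemma \ref{track} is less than $\e$.

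\smallskip\noindent\textbf{Step 2:} \emph{The oscillating part.}
Choose a polynomial $\tilde F$ with $|\alpha||F-\tilde F|\le\frac14$ on the range of $Z+V$. Then
$$G:=\tilde F(Z+V)-\langle\tilde F(Z+V)\rangle=\sum_{n\ge1}G_n(x,t)\cos n\theta$$
is a finite sum with smooth coefficients. Define
$$3\mu\partial_xX_1-\nu X_1=i\alpha G_1,\quad X_1(1,t)=0,\qquad X_n=\frac{\alpha G_n}{\mu(n^2-1)}\quad(n\ge2).$$
For large $k$ let $\Theta=kx+\mu(k^3+3q^2k)t$. Let $V^k,G^k$ denote $V,G$ evaluated at $\theta=\Theta$, and put
$$W^k=\operatorname{Re}\Big(k^{-1}X_1e^{i\Theta}+k^{-2}\sum_{n\ge2}X_ne^{in\Theta}\Big),\qquad U=Z+V^k+W^k .$$
Call a family $r_k(x,t)$ \emph{negligible} if $\int_0^xr_k(y,t)dy\to0$ uniformly as $k\to\infty$. A continuous function of $(x,t,\theta)$, periodic with mean zero in $\theta$, becomes negligible when evaluated at $\theta=\Theta$. To see this, approximate it uniformly by finite sums of terms $\xi(x,t)e^{in\theta}$ with $n\ne0$ and $\xi$ smooth, and integrate by parts. Since $W^k\to0$ uniformly, $R(U)-\langle R(Z+V)\rangle$ is negligible.

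Direct computation gives $(\partial_t+L_0)V^k=(A'-2\mu q^3A)e^{qx}\cos\Theta$ and
$$(\partial_t+L_0)(\xi e^{in\Theta})=\big[i\mu(n-n^3)k^3\xi-n^2k^2(3\mu\xi_x-\nu\xi)+k\xi_1+\xi_0\big]e^{in\Theta},$$
with $\xi_0,\xi_1$ smooth and independent of $k$. By the choice of the $X_n$, the terms of order $k$ in $(\partial_t+L_0)(V^k+W^k)+\alpha\partial_xG^k$ cancel, so this expression is negligible too. Therefore
$$U_t+\A(U)=f_0+\alpha\partial_x\big[F(U)-\langle F(Z+V)\rangle-G^k\big]+\text{negligible terms}.$$
The bracket multiplied by $\alpha$ has modulus at most $\frac12+o(1)$. So Lemma \ref{track} applies for large $k$.

At $t=0$ and $t=\tau$ the functions $V,G,X_n$ vanish, whence $U(0)=z$ and $U(\tau)=\Phi_\sigma(z)$. All $z\in\mathcal K$ vanish near $x=1$, so the corresponding functions $U$ coincide there. Hence $\B(U)$ is the same for all $z$, and one input $h$ serves for all of them.
\end{proof}

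\subsection{The case $\delta=1$}
To remove the constant $c_*$, we let a packet of many waves cross the interval. The packet carries a local mean which is cubic in its amplitude. During the crossing we apply $\Phi_1$. This multiplies the waves and their mean by the same factor $E$, whereas the damped waves carry away only $E^3$ times the original mean. The difference stays behind.

\begin{lemma}\label{kick}
Let $\delta=1$ and $\e>0$. There are $\tau\in(0,\e)$ and $h\in C_c^\infty((0,\tau);\R^2)$ such that
$$\|u(\tau)\|_*\le\|u_0-c_*\|_*+\e\qquad\text{for all }u_0\in L^2 .$$
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1:} \emph{The profile equations.}
We use approximate solutions of the form
\begin{equation}\label{ansatz}
U(x,t)=(kv_0+v_1+k^{-1}v_2)(x,s,\theta,\vartheta),\qquad s=k^2t,\quad\theta=kx,\quad\vartheta=k^3t .
\end{equation}
Each $v_j$ is a real finite sum of modes $e^{i(n\theta+\mu m\vartheta)}$, $(n,m)\in\mathbb Z^2$, whose coefficients are smooth in $(x,s)$ and defined for all $x\in\R$. Let
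$$\mathcal D=\partial_\vartheta+\mu\partial_\theta^3,\qquad\mathcal T=\partial_s+3\mu\partial_\theta^2\partial_x-\nu\partial_\theta^2 .$$
Collecting the powers $k^4,k^3,k^2$, we see that $U_t+\A(U)=O(k)$ for bounded $(x,s)$, provided that
\begin{equation}\label{profile}
\mathcal Dv_0=0,\qquad\mathcal Dv_1+\mathcal Tv_0+\alpha v_0\partial_\theta v_0+\beta v_0^3=0,\qquad\mathcal Dv_2+\mathcal E=0,
\end{equation}
where
$$\mathcal E=\mathcal Tv_1+(3\mu\partial_x^2-2\nu\partial_x)\partial_\theta v_0+\alpha\partial_\theta(v_0v_1)+\alpha v_0\partial_xv_0+3\beta v_0^2v_1-\beta(1+\gamma)v_0^2 .$$
The operator $\mathcal D$ multiplies the mode $(n,m)$ by $i\mu(m-n^3)$. Its kernel is spanned by $e_n=e^{i(n\theta+\mu n^3\vartheta)}$, $n\in\mathbb Z$. Let $P$ be the Fourier projection onto the kernel, and let $\mathcal D^{-1}$ be the inverse of $\mathcal D$ on the other modes, extended by zero on the kernel. In this proof $\langle\cdot\rangle$ denotes the coefficient of $e_0=1$. On the coefficient of $e_n$, $\mathcal T$ acts as the transport operator $\mathcal T_n=\partial_s-3\mu n^2(\partial_x-q)$. Expanding the cube of a sum shows that
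\begin{equation}\label{res}
\begin{aligned}
e_{n_1}e_{n_2}\in\ker\mathcal D&\iff n_1n_2(n_1+n_2)=0,\\
e_{n_1}e_{n_2}e_{n_3}\in\ker\mathcal D&\iff(n_1+n_2)(n_2+n_3)(n_3+n_1)=0 .
\end{aligned}
\end{equation}

For a large integer $N$ let $\Lambda=\{n\in\mathbb Z:N\le|n|\le3N\}$. Let $J$ be the number of triples in $\Lambda^3$ with sum zero, and put $\rho=J^{-1/3}$. Since $J\ge N^2/4$, we have $\rho|n|\le CN^{1/3}$ on $\Lambda$. We take
$$v_0=\sum_{n\in\Lambda}A_ne_n,\qquad A_n=in\rho e^{qx}a_n(x,s),\quad a_n=a_{-n}\in\R,\qquad I=\langle v_0^2\rangle=\sum_{n\in\Lambda}|A_n|^2 .$$
By \eqref{res}, $P(v_0\partial_\theta v_0)=0$ and $P(v_0^3)=3\sum_{n\in\Lambda}(I-|A_n|^2)A_ne_n$. So the second equation of \eqref{profile} holds if
\begin{equation}\label{amp}
(\partial_s-3\mu n^2\partial_x)a_n=-3\beta(I-|A_n|^2)a_n,\qquad n\in\Lambda,
\end{equation}
and $v_1=y+z$, where
$$y=-\mathcal D^{-1}(\alpha v_0\partial_\theta v_0+\beta v_0^3),\qquad z=\sum_{|n|\le15N}z_n(x,s)e_n .$$
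In the semilinear hyperbolic system \eqref{amp}, $|a_n|$ is nonincreasing along its characteristics. Hence smooth compactly supported data give a smooth solution for all later $s$.

The third equation of \eqref{profile} is solved by $v_2=-\mathcal D^{-1}\mathcal E$ as soon as $P\mathcal E=0$. By \eqref{res}, $P\mathcal E$ involves only the $e_n$ with $|n|\le15N$. Thus $P\mathcal E=0$ is a closed linear hyperbolic system
$$\mathcal T_nz_n=\sum_{|m|\le15N}b_{nm}z_m+b_n,\qquad |n|\le15N,$$
whose smooth coefficients $b_{nm},b_n$ vanish outside the support of $v_0$. It is globally solvable for smooth data and preserves the reality of $z$. By \eqref{res} we have $\langle v_0^2z\rangle=Iz_0$, so the equation for $n=0$ is
\begin{equation}\label{mean}
\partial_sz_0=-3\beta Iz_0+\beta(1+\gamma)I-\tfrac\alpha2\partial_xI-3\beta\langle v_0^2y\rangle .
\end{equation}

\smallskip\noindent\textbf{Step 2:} \emph{Choice of the data.}
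Let $E(x)=\exp(-e^{2qx})\in(0,1)$, so that $\Phi_1(v)=c_*+E(v-c_*)$. Fix a real $\Psi\in C_c^\infty(-1,2)$ with
\begin{equation}\label{Psi}
\frac\beta{3\mu}e^{3qx}(E-E^3)\Psi^3=-c_*\quad\text{on }[0,1].
\end{equation}
Put $s_0=1/(\mu N^2)$. We first solve the profile equations on $[-s_0,0]$ with
$$a_n(x,-s_0)=\Psi(x-3\mu n^2s_0),\qquad z(x,-s_0)=c_* .$$
We then solve them on $[0,\infty)$. If the superscripts $\pm$ denote values at $s=0\pm$, the new data are
\begin{equation}\label{jump}
a_n^+=Ea_n^-,\qquad v_1^+=c_*+E(v_1^--c_*)\quad\text{at }\vartheta=0 .
\end{equation}
The first condition determines $y^+$. The second then determines the $z_n^+$, because $e_n=e^{in\theta}$ at $\vartheta=0$.

The function $a_n$ vanishes unless $x+3\mu n^2s\in(-1,2)$. Hence $v_0$ is supported in $x>2$ at $s=-s_0$, in $|x|\le29$ for $|s|\le s_0$, and in $x<-1$ for $s\ge s_0$. The $z_n$ with $n\ne0$ have compact support in $x$. In the region $x\ge0$, $s\ge s_0$, they solve $\mathcal T_nz_n=0$ and move to the left with speed at least $3\mu$, while $z_0$ does not depend on $s$. So there is $s_1\ge s_0$ such that, for $x\in[0,1]$,
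\begin{equation}\label{ends}
(v_0,v_1)=(0,c_*)\ \text{ at }s=-s_0,\qquad(v_0,v_1)=(0,z_0(x,s_0))\ \text{ at }s=s_1 .
\end{equation}

\smallskip\noindent\textbf{Step 3:} \emph{The mean is almost constant on each side of $s=0$.}
In Steps 3 and 4, $|s|\le s_0$ and the constants do not depend on $N$. We have $|a_n|\le C$, $|A_n|\le CN^{1/3}$ and $I\le CN^{5/3}$. Since $s_0N^{5/3}\le CN^{-1/3}$, integrating \eqref{amp} and its $x$-derivative along characteristics gives, with Gronwall's inequality,
\begin{equation}\label{ampest}
a_n^-=\Psi+O(N^{-1/3}),\qquad|\partial_xa_n|\le C,\qquad|\partial_xI|\le CN^{5/3}.
\end{equation}
We claim that $|\langle v_0^2y\rangle|\le CN^{5/3}\log N$.

The quadratic part of $y$ contributes a sum over the $(n_1,\dots,n_4)\in\Lambda^4$ with $\sum n_j=\sum n_j^3=0$ and $n_1+n_2\ne0$. By \eqref{res} there are $O(N^2)$ such quadruples. The operator $\mathcal D^{-1}\partial_\theta$ multiplies $e_{n_1}e_{n_2}$ by $-1/(3\mu n_1n_2)$. So this contribution is $O(N^{4/3})$.

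The cubic part contributes a sum over the $(n_1,\dots,n_5)\in\Lambda^5$ with $\sum n_j=\sum n_j^3=0$ and $e_{n_1}e_{n_2}e_{n_3}\notin\ker\mathcal D$. Here $\mathcal D$ multiplies $e_{n_1}e_{n_2}e_{n_3}=e_{-n_4}e_{-n_5}$ by $3i\mu n_4n_5(n_4+n_5)$, so $n_4+n_5\ne0$. Also $n_1+n_2\ne0$, since otherwise $n_3+n_4+n_5=0$ and $0=n_3^3+n_4^3+n_5^3=3n_3n_4n_5$. Given $n_3,n_4,n_5$, the numbers $n_1+n_2\ne0$ and $n_1^3+n_2^3$ are fixed, which leaves at most two pairs $(n_1,n_2)$. So this contribution is at most
$$CN^{5/3}\sum_{\substack{n_3,n_4,n_5\in\Lambda\\ n_4+n_5\ne0}}\frac1{N^2|n_4+n_5|}\le CN^{5/3}\log N,$$
and the claim follows. Now \eqref{mean} gives
\begin{equation}\label{meanest}
|\partial_sz_0|\le Cs_0^{-1}\e_N(1+|z_0|)\quad\text{for }0<|s|<s_0,\qquad\e_N:=N^{-1/3}\log N .
\end{equation}
In particular $z_0^-=c_*+O(\e_N)$.

\smallskip\noindent\textbf{Step 4:} \emph{The jump of the mean.}
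Let $Y$ be the mean of $y$ over $\theta$ at $\vartheta=0$. Only the cubic terms with $n_1+n_2+n_3=0$ contribute, and $\mathcal D$ multiplies them by $3i\mu n_1n_2n_3$. Hence
$$Y=\frac\beta{3\mu}e^{3qx}\,\frac1J\sum_{n_1+n_2+n_3=0}a_{n_1}a_{n_2}a_{n_3}.$$
By \eqref{ampest} and \eqref{jump}, $Y^-=\frac\beta{3\mu}e^{3qx}\Psi^3+O(N^{-1/3})$ and $Y^+=E^3Y^-$. Taking the mean over $\theta$ in \eqref{jump} and using \eqref{Psi}, we find
$$z_0^+=c_*+E(z_0^--c_*)+(E-E^3)Y^-=O(\e_N)\quad\text{on }[0,1].$$
By \eqref{meanest}, $z_0(\cdot,s_0)=O(\e_N)$ on $[0,1]$. Fix $N$ so that $\|z_0(\cdot,s_0)\|_*\le\e/3$.

\smallskip\noindent\textbf{Step 5:} \emph{Conclusion.}
Let $U^-$ and $U^+$ be given by \eqref{ansatz} on $[-s_0k^{-2},0]$ and $[0,s_1k^{-2}]$, respectively. Their residuals are $O(k)$, so each of them gives an error $O(k^{-1})$ in Lemma \ref{track}. By \eqref{jump} and \eqref{ends}, uniformly on $[0,1]$,
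\begin{gather*}
U^-(-s_0k^{-2})=c_*+O(k^{-1}),\qquad U^+(0)=\Phi_1(U^-(0))+O(k^{-1}),\\
U^+(s_1k^{-2})=z_0(\cdot,s_0)+O(k^{-1}).
\end{gather*}
Apply three inputs in succession: that of Lemma \ref{track} for $U^-$; that of Lemma \ref{pulse} for $\sigma=1$, $\mathcal K=\{U^-(0)\}$ and tolerance $\e/3$; and that of Lemma \ref{track} for $U^+$. The total time $\tau$ is at most $\e/3+O(k^{-2})$, and
$$\|u(\tau)\|_*\le\|u_0-c_*\|_*+2\e/3+O(k^{-1}).$$
It remains to take $k$ large.
\end{proof}

\subsection{Global approach to the origin}
The norm $\|\cdot\|_*$ gives little information near $x=0$. The next lemma recovers it.

\begin{lemma}\label{corner}
Let $h=0$, $0<\tau\le1$ and $\e>0$. There is $\varrho>0$ such that $\|u(2\tau)\|\le\e$ for every $u_0\in L^2$ with $\|u_0\|_*\le\varrho$.
\end{lemma}

\begin{proof}
Let $\mathcal V(t)=\int_0^1x^2e^{Kx}u^2$ and $\mathcal W(t)=\int_0^1x^2u^4$. Lemma \ref{mono} with $\varphi=x^2e^{Kx}$ and $v=0$, combined with Lemma \ref{A2} and $|u|^{2\delta+2}\ge u^4-u^2$, gives
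\begin{equation}\label{V1}
\mathcal V'+c\big(\|u\|^2+\mathcal W\big)\le C\mathcal V .
\end{equation}
For $\varphi=x^6(x+\ell)^{-4}e^{Kx}$, \eqref{key} and \eqref{absorb} give $\frac d{dt}\int_0^1\varphi u^2\le C\ell^{-3}$. Hence $\int_\ell^1x^2u^2\le C(\ell^{-4}\varrho^2+t\ell^{-3})$. Using the Cauchy-Schwarz inequality on $(0,\ell)$, we obtain
\begin{equation}\label{V2}
\mathcal V(t)\le C_2\big(\ell^{3/2}\mathcal W(t)^{1/2}+\ell^{-4}\varrho^2+t\ell^{-3}\big).
\end{equation}
For $\ell>1$ this holds by the Cauchy-Schwarz inequality alone.

Let $\e_1>0$, $M=4C_2/\e_1$ and $0<t_0<\tau$. Choose $\varrho$ with $C_2(Mt_0)^{-4/3}\varrho^2\le\e_1/4$. Suppose that $\mathcal V>\e_1$ on $[t_0,\tau]$. Then \eqref{V2} with $\ell^3=Mt$ gives $\mathcal V^2\le4C_2^2Mt\,\mathcal W$ on this interval. By \eqref{V1}, $(e^{Ct}/\mathcal V)'\ge c/(Mt)$, and therefore
$$e^C/\e_1\ge(c/M)\log(\tau/t_0).$$
We fix $t_0$ so small that this is false. Then $\mathcal V\le\e_1$ at some time in $[t_0,\tau]$, and \eqref{V1} yields $\int_\tau^{2\tau}\|u\|^2dt\le C\e_1$. By \eqref{lip}, $\|u(2\tau)\|^2\le C\e_1/\tau$, which is at most $\e^2$ for small $\e_1$.
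\end{proof}

\begin{lemma}\label{global}
For $0<T_1\le1$ and $\e>0$ there is one input $h^*\in C_c^\infty((0,T_1);\R^2)$ such that $\|u(T_1)\|\le\e$ for all $u_0\in L^2$.
\end{lemma}

\begin{proof}
Take $h=0$ on $[0,T_1/3]$. By \eqref{univ}, \eqref{smooth} and \eqref{ell}, the states $u(T_1/3)$ form a bounded subset $\mathcal K$ of $H^3$. As $\sigma\to\infty$, $\Phi_\sigma(z)\to c_*$ in $L^2$, uniformly for $z\in\mathcal K$. Let $\varrho>0$. We apply Lemma \ref{pulse} with large $\sigma$, followed by Lemma \ref{kick} if $\delta=1$. This brings every solution into $\{\|u\|_*\le\varrho\}$ at a common time before $2T_1/3$. From then on we take $h=0$. For small $\varrho$, Lemma \ref{corner} with $\tau=T_1/6$ and \eqref{lip} give $\|u(T_1)\|\le\e$.
\end{proof}

\subsection{Fixed-time stabilization}\label{local}
\begin{lemma}\label{newton}
There is $C_1>0$ with the following property. For each $\tau\in(0,1]$ there is a map $\mathcal H_\tau:D_0\to H_0^1((0,\tau);\R^2)$ such that, if $\|u_0\|\le e^{-C_1/\tau^2}$ and
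$$h=0\ \text{ on }[0,\tau],\qquad h(\tau+\cdot)=\mathcal H_\tau(u(\tau))\ \text{ on }[0,\tau],$$
then $\|h\|_{H^1(0,2\tau)}\le e^{C_1/\tau^2}\|u_0\|$ and $\|u(2\tau)\|\le e^{C_1/\tau^2}\|u_0\|^2$.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1:} \emph{A linear trajectory from $z\in D_0$ to zero.}
With $S$ as in Remark \ref{linear}, let $v(t)=z-\int_0^tS(r)Lz\,dr$. Then $v_t+Lv=0$ and $v(t)-z\in D(L)$. So $v(0,t)=0$, and $v_x(1,t)$ and $v_{xx}(1,t)$ are constant. Moreover,
$$\|v\|_{C([0,\tau];H^3)}+\|v_t\|_{L^2(0,\tau;H^1)}\le C\|z\|_{H^3}.$$
The operator $L^jS(t)=(LS(t/j))^j$ has norm at most $(Cj^2/t^2)^j$. Hence
$$\|\partial_t^jv(t)\|_{H^3}\le(C/\tau^2)^j(j!)^2\|z\|_{H^3},\qquad j\ge1,\quad\tau/2\le t\le\tau .$$
Fix a function $\chi_1$ of Gevrey class $2$ which equals $1$ on $(-\infty,\frac12]$ and $0$ on $[\frac34,\infty)$. Put $\chi(t)=\chi_1(t/\tau)$ and $f=\chi'v$. By the Leibniz rule, $\|\partial_t^jf\|_\infty\le(C/\tau^2)^{j+1}(j!)^2\|z\|_{H^3}$ for $j\ge0$.

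Let $\mathcal J\xi$ be the solution of $Ly=\xi$ with $y(0)=y_x(0)=y_{xx}(0)=0$. This is a Volterra convolution whose kernel is bounded by $Cx^2$. Therefore $\|\mathcal J^j\xi\|_\infty\le C^j\|\xi\|_\infty/(3j)!$, and $\|\mathcal J^j\xi\|_{H^3}\le C^j(j!)^{-3}\|\xi\|_\infty$ for $j\ge1$. Define
$$U=\chi v+\sum_{j\ge1}(-\mathcal J)^j\partial_t^{j-1}f .$$
The series converges in $C^1([0,\tau];H^3)$, with norm at most $\sum_{j\ge1}(C/\tau^2)^{j+1}(j!)^{-1}\|z\|_{H^3}$. Applying $\partial_t+L$ to it gives $-f$, by telescoping. Hence $U_t+LU=0$ and $U(0,t)=0$, with $U=v$ for $t\le\tau/2$ and $U=0$ for $t\ge3\tau/4$. Furthermore,
\begin{equation}\label{cost}
\|U\|_{C([0,\tau];H^3)}+\sum_{j=0}^2\|\partial_x^jU(1,\cdot)\|_{H^1(0,\tau)}\le e^{C/\tau^2}\|z\|_{H^3}.
\end{equation}
Set $\mathcal H_\tau(z)=\B(U)$. It belongs to $H_0^1$, because $\B(z)=\B(0)=0$.

\smallskip\noindent\textbf{Step 2:} \emph{The nonlinear error.}
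Let $z=u(\tau)$. If $C_1$ is large, \eqref{smooth} and \eqref{ell} give $\|z\|_{H^3}\le C\tau^{-2}\|u_0\|$, and the right side of \eqref{cost} is at most $1$. The bound on $h$ then follows from \eqref{cost} and $g_j\in C^1$, $g_j(0)=0$. Since $\delta\ge1$, we also have
$$\|U_t+\A(U)\|=\|\mathscr N(U)\|\le C\|U\|_{H^3}^2 .$$
The functions $u(\tau+\cdot)$ and $U$ have the same initial value and satisfy the same boundary conditions. Lemma \ref{mono} with $\varphi=e^{Kx}$ and Gronwall's inequality give
$$\|u(2\tau)\|=\|u(2\tau)-U(\tau)\|\le C\|U\|_{C([0,\tau];H^3)}^2 .$$
Increasing $C_1$ if necessary, we obtain the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $T\le1$, since the zero state persists under the zero input.

\smallskip\noindent\textbf{Step 1:} \emph{The feedback.}
For $n\ge0$ put
$$\tau_n=\frac T{20}\Big(\frac45\Big)^n,\qquad t_0=\frac T2,\qquad t_{n+1}=t_n+2\tau_n,\qquad b_n=\frac{C_1}{\tau_n^2}.$$
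Then $t_n\uparrow T$ and $b_{n+1}=\frac{25}{16}b_n$. Let $h^*$ be given by Lemma \ref{global} for $T_1=T/2$ and $\e=\frac12e^{-3b_0}$. By \eqref{lip} there is $r\in(0,1)$ such that $h=0$ and $\|u_0\|\le r$ imply $\|u(t_0)\|\le\e$. Define
$$h(t)=\begin{cases}
h^*(t),&0\le t<t_0\ \text{ and }\ \|u_0\|>r,\\
\mathcal H_{\tau_n}\big(u(t_n+\tau_n)\big)(t-t_n-\tau_n),&t_n+\tau_n\le t<t_{n+1},\\
0,&\text{otherwise.}\end{cases}$$
By Theorem \ref{wp}, $u(t_n+\tau_n)\in D_0$, and this rule determines $h$ and $u$ uniquely on $[0,T)$, one interval after another. In all cases $\|u(t_0)\|\le\e$.

\smallskip\noindent\textbf{Step 2:} \emph{Extinction.}
Let $d_n=e^{3b_n}\|u(t_n)\|$, so that $d_0\le\frac12$. If $d_n\le\frac12$, Lemma \ref{newton} gives $\|h\|_{H^1(t_n,t_{n+1})}\le d_n$ and
$$d_{n+1}\le e^{3b_{n+1}-5b_n}d_n^2\le d_n^2\le d_n/2 .$$
Thus $d_n\le2^{-n}d_0$. Each piece of $h$ vanishes at the ends of its interval. Hence $h\in H^1(0,\infty)$, with $\|h\|_{H^1(t_0,\infty)}\le2d_0$. By Theorem \ref{wp}, $u$ extends uniquely to a global strong solution. By continuity $u(T)=\lim u(t_n)=0$, and by uniqueness $u=0$ afterwards.

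\smallskip\noindent\textbf{Step 3:} \emph{Stability.}
If $\|u_0\|\le r$, then $h=0$ on $[0,t_0]$ and $d_0\le C_T\|u_0\|$. If $\|u_0\|>r$, then $\|h\|_{H^1}\le\|h^*\|_{H^1}+1$. In both cases $\|h\|_{H^1(0,\infty)}\le C_T\min\{1,\|u_0\|\}$, and \eqref{lip} gives the first bound in \eqref{bounds}. Let $0<t'\le1$. Together with \eqref{univ}, this bound gives $\|u(t)\|\le C_{T,t'}\min\{1,\|u_0\|\}$ for $t\ge t'/2$. For $t\ge t'$ we apply \eqref{smooth} from the initial time $t-t'/2$, and then \eqref{ell}. This gives the $H^3$ bound.
\end{proof}

\subsection{The static feedback}
Theorem \ref{wp} also enlarges the range of parameters in which no input is needed. The following proof is the energy argument of \cite{MS}, with the sharp Poincar\'e constant.

\begin{theorem}\label{static}
Let $\delta\ge1$ and $\alpha,\eta>0$, and assume that $\zeta:=\frac14\big(\pi^2\nu-\beta(1-\gamma)^2\big)>0$. Under the law \eqref{law} with $h=0$, every solution satisfies
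$$\|u(t)\|\le e^{-\zeta t}\|u_0\|\quad(t\ge0),\qquad\|u(t)\|_{H^3}\le Ce^{-\zeta t}\|u_0\|\quad(t\ge1).$$
\end{theorem}

\begin{proof}
With $s=u(1,t)$, we have
$$\frac12\frac d{dt}\|u\|^2\le-\nu\|u_x\|^2+\int_0^1uR(u)-\Big[\nu sg_1(s)+\frac{\alpha s^2s^\delta}{\delta+2}\Big]-\mu\Big[sg_2(s)-\frac12g_1(s)^2\Big].$$
The first bracket is nonnegative by Young's inequality, and the second equals $(\delta-\frac12)g_1(s)^2$. Also $uR(u)\le\frac\beta4(1-\gamma)^2u^2$, and $\|u_x\|^2\ge\frac{\pi^2}4\|u\|^2$ because $u(0,t)=0$. This proves the first estimate. For $t\ge1$, \eqref{univ}, \eqref{smooth} and \eqref{ell} give $\|u(t)\|_{H^3}\le C\|u(t-\frac12)\|$, which proves the second.
\end{proof}

\appendix
\section{Some useful inequalities}
\begin{lemma}\label{A1}
For $w\in H^1(0,1)$ and $0<\e\le1$, we have $\|w\|\le\e\|w_x\|+C\e^{-2}\|w\|_{H^{-2}}$, where $H^{-2}$ is the dual of $H_0^2(0,1)$.
\end{lemma}

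\begin{proof}
Divide $(0,1)$ into intervals $I_j$ of equal length $l\in[\e/2,\e]$. Let $\psi_j\in C_c^\infty(I_j)$ be rescaled copies of a fixed nonnegative function, with $\int\psi_j=1$. Let $\bar w$ equal $m_j=\int w\psi_j$ on $I_j$. Then $\|w-\bar w\|\le l\|w_x\|$, and
$$\|\bar w\|^2=\int_0^1w\sum_jl\,m_j\psi_j\le Cl^{-2}\|w\|_{H^{-2}}\|\bar w\| .\qedhere$$
\end{proof}

\begin{lemma}\label{A2}
For $w\in H^1(0,1)$ and $0<r\le\frac12$, we have $\|w\|^2\le Cr\int_0^1xw_x^2+3r^{-2}\int_0^1x^2w^2$.
\end{lemma}

\begin{proof}
For $0<x<y\le1$, the Cauchy-Schwarz inequality gives
$$w(x)^2\le2w(y)^2+2\log(y/x)\int_0^1\xi\,w_x(\xi)^2d\xi .$$
Average over $y\in(r,2r)$, integrate over $x\in(0,r)$, and use $\int_r^1w^2\le r^{-2}\int_0^1x^2w^2$.
\end{proof}

\end{document}
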